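# Density Model Size Testing at the Neyman–Pearson Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider nested classes of densities $\mathcal F_k$ whose Yatracos classes have finite Vapnik–Chervonenkis dimensions $\mathcal V_k$, and a sample of size $n$ from a density $f$ in their union. We construct a test of $f\in\mathcal F_{k_0}$ that has level $\alpha$ for every $n$ and is nearly uniformly most powerful. At each alternative $f\in\mathcal F_k$, it matches the Neyman–Pearson test that is told both $f$ and the least favorable null density, up to $2\mathcal V_k+2$ observations and a factor $(n+\log\frac1{\alpha\beta})^{O(\mathcal V_k)}$ in the error probabilities $\alpha$ and $\beta$. A loss of order $\mathcal V_k$ observations and a factor $n^{\Omega(\mathcal V_k)}$ are both unavoidable. No compactness, smoothness, identifiability or bound on the likelihood is assumed. Hoeffding's optimality theorem for finite alphabets thus extends to all such models, with the dimension in place of the alphabet size. We deduce the required sample size with its sharp constant, and the optimal error exponents.**

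***Index Terms*—Composite hypothesis testing, error exponents, mixture densities, order estimation, trimmed likelihood ratio, Vapnik–Chervonenkis dimension.**

## I. Introduction

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be known classes of densities on $\mathbb R^d$, such as the mixtures of at most $k$ normal laws. We observe independent $X_1,\dots,X_n$ with a density $f$ in the union of these classes. The *size* of $f$ is
$$k^*=k^*(f)=\min\{k:f\in\mathcal F_k\}.$$
Biau and Devroye [1] showed that hypotheses on $k^*$ can be tested without identifying any parameter. Their main assumption is that the Vapnik–Chervonenkis (VC) dimensions $\mathcal V_k$ defined in Section II are finite. Their test has level $\alpha$ once $n$ exceeds a threshold depending on $f$, and their bound on its error under the alternative is $e^{-2n^{1/3}}$ times a polynomial. This leaves open how small the errors can be, and whether a purely combinatorial assumption permits an optimal test.

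There is a natural benchmark for the hypothesis $\mathbf H_0:k^*\le k_0$. Let $\beta_n(\alpha;g,f)$ be the type II error of the level-$\alpha$ Neyman–Pearson test of $g$ against $f$. Every level-$\alpha$ test of $\mathbf H_0$, even one designed for a single alternative $f$, has type II error at $f$ at least
$$\beta_n^*(\alpha,f)=\sup_{g\in\mathcal F_{k_0}}\beta_n(\alpha;g,f).$$
On an alphabet of $v$ letters, Hoeffding's test [2] meets this benchmark for all $f$ at once, up to factors $n^{O(v)}$ in the two errors. The proof counts the possible empirical distributions, which cannot be done for densities. For normal location mixtures with bounded means, Chambaz [3] obtained a positive error exponent for penalized likelihood, but did not show that it is the best one.

We prove that finite VC dimension suffices for a theorem of Hoeffding's strength. Our test has level $\alpha$ for every $n$. For $\alpha\ge e^{-n^2}$, every $k$ and every alternative $f\in\mathcal F_k$, it satisfies
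$$\mathbf P_f\{\text{accepting }\mathbf H_0\}\le\max\Big\{n^{27m}\,\beta^*_{n-2m}\big(\alpha n^{-27m},f\big),\ e^{-n^2}\Big\},\tag{1}$$
where $m=\mathcal V_k+1<n/2$. No constant depends on $f$. The main tool is a union bound for likelihood ratios from which the $m$ largest and $m$ smallest factors have been deleted. After this trimming, the whole class behaves like a finite class of $n^{O(m)}$ densities, even at exponentially small probabilities.

Section II describes the test. Section III states the results and relates them to earlier work, and Section IV contains the proofs.

## II. The testing procedure

### A. Presentation

One finite Borel version of each density is fixed throughout, and logarithms are natural. Let $\mathcal V_k$ be the VC dimension of the Yatracos class [4]
$$\mathcal A_k=\big\{\{x:f(x)\ge g(x)\}:f,g\in\mathcal F_k\big\}.$$
We assume that each $\mathcal V_k$ is finite and put $m_k=1+\max(\mathcal V_k,1)$. Any upper bound on $\mathcal V_k$ may be used instead.

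Take densities $f,g$ and an integer $m<n/2$. Sort the $n$ numbers $\log(f(X_i)/g(X_i))$, delete the $m$ largest and the $m$ smallest, and let $S_m(f,g)$ be the sum of the rest. We read $\log(0/0)$ as $0$, and likewise any sum containing both $+\infty$ and $-\infty$. Then
$$S_m(g,f)=-S_m(f,g).\tag{2}$$
This statistic is calibrated by the deterministic quantity
$$R_s(g,f;\tau)=\int\min\big(g^{\otimes s},e^{-\tau}f^{\otimes s}\big),$$
where $g^{\otimes s}$ is the joint density of $s$ independent observations from $g$.

Choose countable sets $\mathcal D_1\subset\mathcal D_2\subset\cdots$ such that $\mathcal D_k$ is an $L_1$-dense subset of $\mathcal F_k$. Say that a density $g$ is *refuted at level $\alpha$* if there are an index $k$ with $2m_k<n$, a density $h\in\mathcal D_k$ and an integer $\tau$ such that
$$S_{m_k}(h,g)\ge\tau\quad\text{and}\quad R_{n-2m_k}(g,h;\tau)\le\frac{\alpha}{(n+|\tau|)^{8m_k}}.\tag{3}$$
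Define
$$\hat k=\min\{k:\text{some }g\in\mathcal D_k\text{ is not refuted at level }\alpha\},$$
with $\min\emptyset=\infty$. The test accepts $\mathbf H_0:k^*\le k_0$ when $\hat k\le k_0$. All these events are measurable, because the $\mathcal D_k$ are countable.

### B. Some useful results

A possibly randomized test *has errors $(a,b)$* if its type I and type II errors are at most $a$ and $b$. If a test of $g$ against $f$ based on $s$ observations has errors $(a,b)$, then for all $c,c'>0$,
$$\int\min\big(c\,g^{\otimes s},c'f^{\otimes s}\big)\le ca+c'b.\tag{4}$$
Equality holds for the exact errors of the test that rejects when $c'f^{\otimes s}>c\,g^{\otimes s}$. This is the Neyman–Pearson lemma. The definition of $R_s$ also gives
$$\mathbf P_g\Big\{\sum_{i=1}^s\log\frac{f(X_i)}{g(X_i)}\ge\tau-1\Big\}\le e\,R_s(g,f;\tau).\tag{5}$$
Replacing $f$ by $f'$ changes the acceptance probability of any test based on $s$ observations by at most $s\int|f-f'|$. We refer to this fact as *continuity*.

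The subgraphs $\{(x,u):f(x)\ge u\}$, $f\in\mathcal F_k$, have VC dimension at most $\mathcal V_k$. Indeed, suppose they shatter the points $(x_i,u_i)$, and let $f_I$ pick out the index set $I$. Then $f_I(x_i)\ge f_{I^c}(x_i)$ exactly when $i\in I$, so $\mathcal A_k$ shatters the $x_i$. By Sauer's lemma [5], for any $p$ points $(x_i,u_i)$,
$$\operatorname{Card}\big\{\{i:f(x_i)\ge u_i\}:f\in\mathcal F_k\big\}\le(p+1)^{\mathcal V_k}.\tag{6}$$

Write $D(q\|g)=\int q\log(q/g)$. Two further classical facts are used only in Corollary 1. A VC class is totally bounded for the pseudometric $P(A\triangle A')$, for every probability measure $P$ [6]. Stein's lemma states that if tests of $g$ against $f$ have levels tending to zero, their type II errors $b_n$ satisfy $\limsup_n-\frac1n\log b_n\le D(g\|f)$; see [3, Lemma 3].

## III. Results

The level is guaranteed at every sample size.

*Theorem 1:* For all $n\ge1$, $\alpha\in(0,1)$, $k_0\ge1$ and $f\in\mathcal F_{k_0}$,
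$$\mathbf P_f\{\hat k>k_0\}\le\alpha.$$

The main theorem says that the composite problem is barely harder than the hardest simple problem it contains.

*Theorem 2:* Let $k>k_0$, $f\in\mathcal F_k$, $m=m_k<n/2$ and $\alpha,\beta\in(0,1)$. Put
$$N=\Big(n+\log\frac1{\alpha\beta}\Big)^{9m}.$$
Suppose that for each $g\in\mathcal F_{k_0}$, some test of $g$ against $f$ based on $n-2m$ observations has errors $(\alpha/N,\beta/N)$. Then
$$\mathbf P_f\{\hat k\le k_0\}\le\beta.$$

*Remark 1:* The statistic $\hat k$ does not depend on $f$, $k$, $k_0$ or $\beta$. To obtain (1), take $\beta$ equal to its right-hand side when this is less than one, and note that $N\le(n+2n^2)^{9m}\le n^{27m}$. Since $\mathcal F_{k_0}$ may be any subset of $\mathcal F_k$, Theorems 1 and 2 cover every composite hypothesis in a model of finite dimension $\mathcal V_k$.

We next determine how many observations are needed. For $f$ at positive $L_1$ distance from $\mathcal F_{k_0}$, put
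$$n_0=\sup_{g\in\mathcal F_{k_0}}\ \sup_q\ \min\left\{\frac{\log(1/\alpha)}{D(q\|g)},\ \frac{\log(1/\beta)}{D(q\|f)}\right\},$$
where $q$ ranges over all densities. This number is finite by Pinsker's inequality.

*Theorem 3:* Keep the notation of Theorem 2, and let $\gamma=\max(\alpha,\beta)$ and $N_0=88(n+1)^5$.

(i) We have $\mathbf P_f\{\hat k\le k_0\}\le\beta$ whenever
$$n-2m>n_0\left(1+\frac{\log N}{\log(1/\gamma)}\right).$$

(ii) No level-$\alpha$ test of $\mathbf H_0$ has type II error at most $\beta$ at $f$ when
$$n+1<n_0\left(1-\frac{\log N_0}{\log(1/\gamma)}\right).$$

Thus $n_0$ is the required sample size, with leading constant one, when $\log(1/\gamma)\gg\log N$ and $n_0\gg m$. For fixed $f$ with $n_0>0$ and $\alpha=\beta\to0$, the two bounds differ by only $O(\log n_0)$ observations.

For the error exponents, define the nonincreasing function
$$\mathcal E(r)=\inf\{D(q\|f):D(q\|g)\le r\text{ for some }g\in\mathcal F_{k_0}\}\in[0,\infty].$$

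*Corollary 1:* Let $k^*(f)>k_0$, and use levels $\alpha_n\to0$ with $\frac1n\log(1/\alpha_n)\to r\in[0,\infty)$. Assume either that $r>0$ is a continuity point of $\mathcal E$, or that $r=0$ and $\mathcal F_{k_0}$ is closed in $L_1$. Then
$$-\frac1n\log\mathbf P_f\{\hat k\le k_0\}\to\mathcal E(r),$$
and no sequence of level-$\alpha_n$ tests has a larger exponent.

*Remark 2:* The two-sided hypothesis $k^*=k_0$ of [1] is tested by accepting when $\hat k=k_0$. Assume, as in [1], that the classes are closed, and let $\alpha_n\to0$ subexponentially. Then $\hat k$ overestimates $k^*$ with probability at most $\alpha_n$. It underestimates with exponent $\inf_{g\in\mathcal F_{k^*-1}}D(g\|f)>0$, which by Stein's lemma no consistent estimator can improve. Both errors of the two-sided test are therefore at most $(1+o(1))\alpha_n$. The $\pi$-system assumption of [1] is not needed.

The same method gives the minimax error of size estimation over any subclass.

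*Corollary 2:* Let $\mathcal M\subset\mathcal F_k$ and $m=m_k<n/2$. Let $C$ be the infimum of the Chernoff information $\inf_q\max\{D(q\|f),D(q\|g)\}$ over pairs $f,g\in\mathcal M$ of different sizes. Then, with the infimum taken over all estimators $\tilde k$,
$$\frac{e^{-(n+1)C}}{88(n+1)^5}\le\inf_{\tilde k}\sup_{f\in\mathcal M}\mathbf P_f\{\tilde k\ne k^*(f)\}\le e\,n^{6m}e^{-(n-2m)C}.$$

Both losses in Theorem 2 are already necessary for histograms.

*Theorem 4:* Let $\mathcal F_k$ consist of the densities on $[0,1)$ that are piecewise constant with at most $k$ pieces. Then $\mathcal V_k\le2k$, and $\mathcal F_1$ contains only the uniform density $g$. Let $j\ge1$ and $\alpha=1/3$.

(i) For all $n\ge j$ and $c>0$, there are $\beta\in(0,1)$ and $\mathcal G\subset\mathcal F_{2j+1}$ with the following properties. For each $f\in\mathcal G$, some test of $g$ against $f$ based on $n-j+1$ observations has errors $(\alpha/N',\beta/N')$, where $N'=(n+\log\frac1{\alpha\beta})^c$. Yet every level-$\alpha$ test based on $n$ observations has type II error greater than $\beta$ at some $f\in\mathcal G$.

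(ii) For all $n\ge\max(2,j^4)$, there is $\mathcal G\subset\mathcal F_{2j+1}$ with the following properties. For each $f\in\mathcal G$, some test of $g$ against $f$ based on $\lceil n/2\rceil$ observations has errors $(n^{-j/64},0)$. Yet every level-$\alpha$ test based on $n$ observations has type II error greater than $1/2$ at some $f\in\mathcal G$.

As an illustration, let $\mathcal F_k$ be the mixtures of at most $k$ normal densities on $\mathbb R^d$, with unrestricted weights, means and covariance matrices. Here $\mathcal V_k$ is bounded by a polynomial in $k$ and $d$; see [4, Ch. 8] and [7, Theorem 8.14]. The classes are closed, because along an $L_1$-convergent sequence, tightness and uniform integrability force the weight of any degenerating component to vanish. Theorems 1–3 and both corollaries therefore apply, although the likelihood is unbounded for $k\ge2$ [8].

Optimal exponents for order estimation are known for Markov and hidden Markov sources on finite alphabets [9], [10]. For independent observations, the closest work is that of Chambaz [3], who identified the bound $\mathcal E(0)$ and attained it under further assumptions, notably in a regression model. Gassiat and Naulet [11] evaluate the minimax exponent for separated normal location mixtures, in closed form, up to a factor $e^{O(k)}$. Corollary 2 gives it exactly, but as a variational formula.

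First-order optimal tests on general sample spaces go back to Tusnády [12] and Zeitouni and Gutman [13]. A loss of only $O(\log n)$ observations was proved by Kallenberg [14] for exponential families. Among finite-sample results, the robust tests of Baraud, Birgé and Sart [15] apply to VC models but lose constant factors in the exponent. Universal inference [16] guarantees the level in irregular models, and [17] bounds the optimal error between two composite classes. We know of no earlier result that matches the Neyman–Pearson errors at every alternative, up to polynomial factors, under a VC assumption alone.

Several ingredients are borrowed. Building a procedure from pairwise tests follows Le Cam and Birgé [18]. Weighting likelihoods by the target errors is the competitive principle of Feder and Merhav [19]. Huber [20] censored extreme likelihood ratios, and Seo and Kim [21] deleted the largest likelihood terms to select roots in normal mixtures. Ghost samples are due to Vapnik and Chervonenkis [22], and long ones were used in [23], [24]. Proposition 2(a) below is the Chernoff–Hoeffding bound [25], [2]. The main new step is Proposition 1, in which the deleted observations pay for a ghost sample of unbounded length.

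We make no claim of computational efficiency, and the constants have not been optimized.

## IV. Proofs

### A. Proof of Theorem 1

We first prove a lemma and the union bound announced in Section I. Given points $y_1,\dots,y_{p+M}$ of a Borel set $\mathcal X$, the *trace* of $B\subset\mathcal X^p$ is the set of $p$-tuples of distinct indices whose points form an element of $B$.

*Lemma 1:* Let $P$ be a probability measure on $\mathcal X$. Let $\mathcal B$ be a countable family of Borel subsets of $\mathcal X^p$ with at most $\Pi$ traces on any $p+M$ points. For $x\in\mathcal X^p$, put $\nu_x=P+M^{-1}\sum_{i\le p}\delta_{x_i}$. If $\nu_x^{\otimes p}(B)\le b$ for all $x$ and all $B\in\mathcal B$, then
$$P^{\otimes p}\Big(\bigcup_{B\in\mathcal B}B\Big)\le\Pi b.$$

*Proof:* We may assume $b>0$. Draw $Y_1,\dots,Y_{p+M}$ independently from $P$, and write $Y=(Y_1,\dots,Y_p)$. Let $I$ be an independent uniform $p$-tuple of distinct indices. Put
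$$\rho(B)=\mathbf P\{Y_I\in B\mid Y_1,\dots,Y_{p+M}\},\qquad H=\sup_{B\in\mathcal B}\frac{\mathbf 1_{[Y\in B]}}{\rho(B)},$$
with $0/0=0$. By exchangeability, $\mathbf EH$ is unchanged if $Y$ is replaced by $Y_I$. Given all the points, each ratio then depends only on the trace of $B$ and has mean at most one. Hence $\mathbf EH\le\Pi$.

Now condition on $Y=x$, where $x\in B\in\mathcal B$, and reveal the indices in $I$ and their points one at a time. At each step more than $M$ indices remain, so a given index $i\le p$ is drawn with probability at most $1/M$. An index above $p$ produces a fresh observation from $P$. The conditional law of each new point is therefore at most $\nu_x$, and
$$\mathbf E\{\rho(B)\mid Y=x\}\le\nu_x^{\otimes p}(B)\le b.$$
Jensen's inequality gives $\mathbf E\{H\mid Y=x\}\ge1/b$. Integrating over $x\in\bigcup_B B$ proves the lemma. ∎

*Proposition 1:* Let $2\le m<n/2$ and $s=n-2m$. Let $\mathcal D$ be a countable class of densities whose Yatracos class has VC dimension at most $m-1$. For every density $g$ and every real $\tau$,
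$$\mathbf P_g\{\exists f\in\mathcal D:S_m(f,g)\ge\tau\}\le(n+|\tau|)^{6m}\sup_{f\in\mathcal D}\mathbf P_g\Big\{\sum_{i=1}^s\log\frac{f(X_i)}{g(X_i)}\ge\tau-1\Big\}.$$

*Proof:* Work on $\mathcal X=\{g>0\}$, and let $P$ have density $g$. Denote the supremum on the right by $a$, and put $p=s+m$ and $\kappa=n+|\tau|$. Let $\ell_f\in[-\infty,\infty)$ be $\log(f/g)$ rounded down to a multiple of $1/s$.

*Step 1: Decomposition.* For $z$ a multiple of $1/s$, let $B(f,z)$ be the set of $y\in\mathcal X^p$ such that
$$\sum_{i\le s}\ell_f(y_i)\ge\tau-1,\qquad\max_{i\le s}\ell_f(y_i)\le z\le\min_{i>s}\ell_f(y_i).$$
If $S_m(f,g)\ge\tau$, then the $s$ retained observations, followed by the $m$ with the largest ratios, form a point of some $B(f,z)$. The order within each group is irrelevant, and the two groups can be chosen in at most $n^{2m}/(m!)^2$ ways.

Discard the sets $B(f,z)$ that are empty, and those with $P\{\ell_f\ge z\}=0$, whose union is null. For $j\ge0$, let $\mathcal B_j$ consist of the remaining sets with
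$$2^{-j-1}<P\{\ell_f\ge z\}\le2^{-j}.$$
The probability to be bounded is at most
$$\frac{n^{2m}}{(m!)^2}\sum_{j\ge0}P^{\otimes p}\Big(\bigcup_{B\in\mathcal B_j}B\Big).\tag{7}$$
We apply Lemma 1 to $\mathcal B_j$ with $M=2^{j+1}p^2$.

*Step 2: Mass of one set.* Fix $B(f,z)\in\mathcal B_j$ and $x\in\mathcal X^p$. For $t\le z$,
$$\nu_x\{\ell_f\ge t\}\le P\{\ell_f\ge t\}+\frac{2^{-j-1}}p\le\Big(1+\frac1p\Big)P\{\ell_f\ge t\}.\tag{8}$$
Let $\nu'$ be the restriction of $\nu_x$ to $\{\ell_f\le z\}$. Then $\nu'\{\ell_f\ge t\}\le(1+1/p)P\{\ell_f\ge t\}$ for every real $t$, since the left side vanishes for $t>z$.

Each nonempty one-coordinate section of $\{\sum_{i\le s}\ell_f(y_i)\ge\tau-1\}$ has the form $\{\ell_f\ge t\}$. We may therefore replace $\nu'$ by $(1+1/p)P$ one coordinate at a time. This shows that the $\nu'^{\otimes s}$-measure of that event is at most $(1+1/p)^sa$. Using (8) with $t=z$ for the other $m$ coordinates, we get
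$$\nu_x^{\otimes p}(B(f,z))\le(1+1/p)^p\,a\,2^{-jm}\le e\,a\,2^{-jm}.\tag{9}$$

*Step 3: Number of traces.* Markov's inequality gives $P\{\ell_f\ge z\}\le e^{-z}$, so $z<j+1$. Hence, for $y\in B(f,z)$ and $i\le s$,
$$z\ge\ell_f(y_i)\ge\tau-1-(s-1)z\ge-|\tau|-s(j+1).$$
Let $T$ be the set of multiples of $1/s$ in $[-|\tau|-s(j+1),\,j+1]$. Then $z\in T$ and $|T|\le(j+1)n\kappa$.

The trace of $B(f,z)$ on $y_1,\dots,y_{p+M}$ is determined by $z$ and by the outcomes of the comparisons
$$f(y_i)\ge e^tg(y_i),\qquad i\le p+M,\ t\in T.$$
Indeed, these locate each $\ell_f(y_i)$ relative to $z$ and give its exact value when it lies in $[\min T,z]$. No other value is allowed in the first $s$ coordinates. Since $p+M<2^{j+1}n^2$, inequality (6) applied to $\mathcal D$ bounds the number of traces by
$$|T|\big((p+M)|T|+1\big)^{m-1}\le2^{(j+1)(m-1)}(j+1)^mn^{3m-2}\kappa^m.\tag{10}$$

*Step 4: Summation.* We have
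$$\sum_{j\ge0}(j+1)^m2^{-j}\le m!\sum_{j\ge0}\binom{j+m}{m}2^{-j}=m!\,2^{m+1}.$$
By Lemma 1, (9) and (10), expression (7) is at most
$$\frac{e\,4^m}{m!}\,n^{5m-2}\kappa^m a.$$
Finally, $e\,4^m/m!\le(2m+1)^2\le n^2$ for $m\ge2$, and $n\le\kappa$. ∎

*Proof of Theorem 1:* We show that for every density $g$ and every $\alpha\in(0,1)$,
$$\mathbf P_g\{g\text{ is refuted at level }\alpha\}\le\alpha.\tag{11}$$
Nothing is refuted if $n\le4$, so let $n\ge5$. Fix $m$ and $\tau$. The union of the $\mathcal D_k$ with $m_k=m$ is an increasing union, so its Yatracos class has dimension at most $m-1$. Apply Proposition 1 to those members that satisfy the second, deterministic, condition in (3). By (5), the probability that one of them also satisfies the first condition is at most $e\alpha(n+|\tau|)^{-2m}$. The sum over $m\ge2$ and $\tau\in\mathbb Z$ is at most $4e\alpha\sum_{i\ge5}i^{-4}<\alpha$. This proves (11).

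If $f\in\mathcal D_{k_0}$ and $\hat k>k_0$, then $f$ is refuted. The theorem thus holds on $\mathcal D_{k_0}$, and by continuity on $\mathcal F_{k_0}$. ∎

### B. Proof of Theorem 2

Put $s=n-2m$, and let $\tau$ be $\log(\beta/\alpha)$ rounded to an integer toward zero. Since $|\tau|\le\log\frac1{\alpha\beta}$ and $n^m\ge25$, we have $N\ge7(n+|\tau|)^{8m}$.

Choose $h\in\mathcal D_k$ with $s\int|h-f|\le\beta/N$. For each $g\in\mathcal D_{k_0}$, the assumed test has errors $(\alpha/N,2\beta/N)$ as a test of $g$ against $h$. By (4),
$$R_s(g,h;\tau)\le\frac{\alpha+2e^{-\tau}\beta}{N}\le\frac{7\alpha}{N},\qquad R_s(h,g;-\tau)\le\frac{2\beta+e^{\tau}\alpha}{N}\le\frac{7\beta}{N}.$$

Suppose $\hat k\le k_0$. Some $g\in\mathcal D_{k_0}$ is then not refuted at level $\alpha$, and the first bound forces $S_m(h,g)<\tau$. By (2), $S_m(g,h)>-\tau$. Since $g\in\mathcal D_k$, the second bound shows that $h$ is refuted at level $\beta$. Inequality (11) gives $\mathbf P_h\{\hat k\le k_0\}\le\beta$. Letting $h\to f$ in $L_1$ completes the proof. ∎

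### C. Proof of Theorem 3

The next proposition shows that, for every pair of densities, the Chernoff–Hoeffding bound is sharp up to one observation and a universal polynomial.

*Proposition 2:* Let $f,g$ be densities, $u,v\in[0,\infty)$ and $s\ge1$.

(a) If no density $q$ satisfies both $D(q\|g)\le u$ and $D(q\|f)\le v$, then some test of $g$ against $f$ based on $s$ observations has errors $(e^{-su},e^{-sv})$.

(b) If such a $q$ exists, and a test based on $s$ observations has errors $(a,b)$, then
$$e^{(s+1)u}a+e^{(s+1)v}b\ge\frac1{44(s+1)^5}.$$

*Proof:* If $\{fg>0\}$ is null, no such $q$ exists and a perfect test does. Otherwise, put
$$\Lambda(\lambda)=\log\int_{fg>0}g^{1-\lambda}f^\lambda,\qquad\Phi(\lambda)=\Lambda(\lambda)+(1-\lambda)u+\lambda v.$$
These functions are continuous and convex on $[0,1]$. Let $\lambda$ minimize $\Phi$.

Suppose first that $\Phi(\lambda)<0$. By Jensen's inequality, any $q$ with both divergences finite satisfies
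$$(1-\lambda)D(q\|g)+\lambda D(q\|f)\ge-\Lambda(\lambda)>(1-\lambda)u+\lambda v,$$
so we are in case (a). Also $\int\min(e^{su}g^{\otimes s},e^{sv}f^{\otimes s})\le e^{s\Phi(\lambda)}<1$. The equality case of (4) gives the required test.

Suppose now that $\Phi(\lambda)\ge0$. On $\{fg>0\}$, put $q=g^{1-\lambda}f^\lambda e^{-\Lambda(\lambda)}$, and let $\mu=\int q\log(f/g)=\Lambda'(\lambda)$. At an endpoint the derivative is one-sided, and the identity follows from monotone convergence. Minimality gives $\mu=u-v$ in the interior, $\mu\ge u-v$ if $\lambda=0$, and $\mu\le u-v$ if $\lambda=1$. In each case $\mu$ is finite and
$$D(q\|g)=\lambda\mu-\Lambda(\lambda)\le u,\qquad D(q\|f)=-(1-\lambda)\mu-\Lambda(\lambda)\le v.$$
So we are in case (b), and we work with this $q$.

Let $Q$ be its law, and put $U=\log(q/g)$ and $W=\log(q/f)$. Then, pointwise,
$$(1-\lambda)U+\lambda W=c,\qquad\text{where }c=-\Lambda(\lambda)\le(1-\lambda)u+\lambda v.\tag{12}$$
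Put $t=\log(4(s+1)^2)$, and define the following sets of samples $x=(x_1,\dots,x_s)$:
$$E_1=\Big\{\sum_iU(x_i)\le(s+1)u+t+1\Big\},\qquad E_2=\Big\{\sum_iW(x_i)\le(s+1)v+t+1\Big\},$$
$$G=\{U(x_i)\ge-t\text{ and }W(x_i)\ge-t\text{ for all }i\}.$$
Since $Q\{U<-z\}\le e^{-z}$ for all $z$, the mean of $(U+t)_+$ under $Q$ is at most $u+t+e^{-t}$. By Markov's inequality,
$$\sum_i(U(x_i)+t)_+\le(s+1)(u+t+e^{-t})$$
with $Q^{\otimes s}$-probability at least $1/(s+1)$, and this event is contained in $E_1$. The same argument applies to $E_2$. As $Q^{\otimes s}(G^c)\le2se^{-t}$, both $E_1\cap G$ and $E_2\cap G$ have probability at least $1/(2(s+1))$.

Take $x\in E_1\cap G$ and $x'\in E_2\cap G$. Replace the coordinates of $x$ by those of $x'$ from left to right, producing $s+1$ hybrid samples. Let $y$ be the last hybrid in $E_1$. We claim that $y\in E_2$. If not, $y$ has a successor $y'\notin E_1$, obtained by changing one coordinate $i$, and
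$$(1-\lambda)\sum_lU(y'_l)+\lambda\sum_lW(y_l)>(s+1)c+t+1.$$
By (12), the left side equals $(s+1)c-\lambda W(y_i')-(1-\lambda)U(y_i)$. This is at most $(s+1)c+t$, a contradiction.

When $x$ and $x'$ are independent with law $Q^{\otimes s}$, each hybrid has that law too. A union bound gives
$$(s+1)\,Q^{\otimes s}(E_1\cap E_2)\ge\frac1{4(s+1)^2}.$$
On $E_1\cap E_2$, both $e^{(s+1)u}g^{\otimes s}$ and $e^{(s+1)v}f^{\otimes s}$ are at least $e^{-t-1}q^{\otimes s}$. The integral of their minimum is thus at least $1/(16e(s+1)^5)$, and (4) yields (b). ∎

*Proof of Theorem 3:* (i) Put $s=n-2m$, $u=s^{-1}\log(N/\alpha)$ and $v=s^{-1}\log(N/\beta)$. If some $g\in\mathcal F_{k_0}$ and some $q$ satisfied $D(q\|g)\le u$ and $D(q\|f)\le v$, we would have
$$n_0\ge\frac{s}{1+\log N/\log(1/\gamma)},$$
contrary to the assumption. Proposition 2(a) therefore supplies the tests required by Theorem 2.

(ii) By the definition of $n_0$, there are $g\in\mathcal F_{k_0}$ and $q$ such that $u=D(q\|g)$ and $v=D(q\|f)$ satisfy
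$$(n+1)u<\log\frac1{N_0\alpha},\qquad(n+1)v<\log\frac1{N_0\beta}.$$
Then $e^{(n+1)u}\alpha+e^{(n+1)v}\beta<2/N_0$. By Proposition 2(b), no test of $g$ against $f$ has errors $(\alpha,\beta)$. ∎

### D. Proofs of the corollaries

*Proof of Corollary 1:* Let $u>r$ and $0<v'<v<\mathcal E(u)$. Take $\beta=e^{-nv'}$ and $s=n-2m_{k^*}$. Since $N$ grows polynomially, $e^{-su}\le\alpha_n/N$ and $e^{-sv}\le\beta/N$ for large $n$. Proposition 2(a) and Theorem 2 then show that the lower limit of the exponent is at least $\mathcal E(r+)$.

For the converse when $r>0$, apply Proposition 2(b) with $0\le u<r$ and $v>\mathcal E(u)$. The term $e^{(n+1)u}\alpha_n$ is exponentially small, so the upper limit of the exponent of any level-$\alpha_n$ tests is at most $\mathcal E(r-)$. When $r=0$, Stein's lemma bounds it by $\mathcal E(0)$.

It remains to prove that $\mathcal E(0)\le\mathcal E(0+)$ when $\mathcal F_{k_0}$ is closed. Assume $v=\mathcal E(0+)<\infty$. Choose $g_j\in\mathcal F_{k_0}$ and $q_j$ with $D(q_j\|g_j)\to0$ and $D(q_j\|f)\le v+1/j$. By Pinsker's inequality, $\int|q_j-g_j|\to0$. By data processing, for every Borel set $A$,
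$$\Big(\int_Aq_j\Big)\log\frac1{\int_Af}\le v+1+\log2.$$
The maps $A\mapsto\int_Aq_j$ are thus uniformly equicontinuous for the pseudometric $\int_{A\triangle A'}f$. As $\mathcal A_{k_0}$ is totally bounded, a subsequence converges uniformly on $\mathcal A_{k_0}$, and so do the corresponding maps $A\mapsto\int_Ag_j$. By Scheffé's identity,
$$\int|g_i-g_j|=2\sup_{A\in\mathcal A_{k_0}}\Big|\int_Ag_i-\int_Ag_j\Big|.$$
Along the subsequence, $g_j$ therefore converges in $L_1$ to some $g\in\mathcal F_{k_0}$, and so does $q_j$. Lower semicontinuity of the divergence gives $D(g\|f)\le v$. ∎

*Proof of Corollary 2:* An estimator yields a test between any two densities of different sizes. The lower bound follows from Proposition 2(b) with $u=v\downarrow C$.

For the upper bound, assume $C>0$ and put $s=n-2m$. The proof of Proposition 2(a), with $u=v\uparrow C$, gives $R_s(g,f;0)\le e^{-sC}$ whenever $f,g\in\mathcal M$ have different sizes. Take a countable $\mathcal D\subset\mathcal M$ containing a dense subset of the members of each size. Call $g\in\mathcal D$ a *winner* if $S_m(f,g)<0$ for all $f\in\mathcal D$ of a different size. By (2), all winners have the same size. Let $\tilde k$ be that size, or $1$ if there is no winner. By Proposition 1 and (5), each $g\in\mathcal D$ fails to win with $\mathbf P_g$-probability at most $e\,n^{6m}e^{-sC}$. Continuity extends the resulting error bound to $\mathcal M$. ∎

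### E. Proof of Theorem 4

The difference of two members of $\mathcal F_k$ has at most $2k-1$ constant pieces on $[0,1)$, whence $\mathcal V_k\le2k$.

(i) Split $[0,1)$ into $J$ equal cells $C_1,\dots,C_J$. For $0<w\le1/2$, let $\mathcal G$ consist of the densities
$$f_\theta=wg+\frac{1-w}{j}\sum_{i=1}^jJ\,\mathbf 1_{C_{\theta_i}},\qquad\theta\in\{1,\dots,J\}^j.$$
Draw $\theta$ uniformly, and then draw the sample from $f_\theta$. With probability at least $(2j)^{-j}w^{n-j}$, observation $i$ comes from the $i$th term of the sum for every $i\le j$, and all the others come from $g$. Given this event, the sample has density $g^{\otimes n}$. The average type II error of any level-$1/3$ test therefore exceeds
$$\beta=\tfrac12(2j)^{-j}w^{n-j}.$$
If $\theta$ is known, reject when one of the first $n-j+1$ observations falls in a selected cell. This test has errors $(nj/J,\ 2(2j)^jw\beta)$. As $w\to0$, $N'$ grows at most like a power of $\log(1/w)$. It suffices to take $w$ small and then $J$ large.

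(ii) Put $J=\lceil16n/(j\log n)\rceil$, so that $2\le J\le32n/(j\log n)$. Split $[0,1)$ into $j$ equal blocks of $J$ equal cells each. Let $\theta$ select one cell in each block, and let $f_\theta$ be uniform on the complement of the selected cells. These densities form $\mathcal G$.

If $\theta$ is known, reject when the first $\lceil n/2\rceil$ observations all avoid the selected cells. The type II error is zero, and the type I error is at most $e^{-n/(2J)}\le n^{-j/64}$.

Now let $\theta,\theta'$ be independent and uniform. The number $Z$ of blocks where they agree is binomial with parameters $j$ and $1/J$, and
$$\int f_\theta f_{\theta'}=\frac{1-2/J+Z/(jJ)}{(1-1/J)^2}\le1+\frac{4Z}{jJ}.$$
Write $\bar f=\mathbf Ef_\theta^{\otimes n}$. Using $j\le n^{1/4}$, we obtain
$$\int\bar f^{\,2}\le\mathbf E\,n^{Z/4}\le\exp\Big(\frac{jn^{1/4}}J\Big)\le\exp\Big(\frac{\log n}{16\,n^{1/4}}\Big)<1.1.$$
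By the Cauchy–Schwarz inequality, the total variation distance between $\bar f$ and $g^{\otimes n}$ is at most $\frac12\sqrt{0.1}<1/6$. The average type II error of any level-$1/3$ test thus exceeds $2/3-1/6=1/2$. ∎
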